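# Disk Cover with k General Metrics Has Approximation Threshold 9k/2 for Fixed k ≥ 2, under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In the disk cover problem, points must be covered by disks centered at base stations, and the cost of a disk is proportional to its squared radius. Freund and Rawitz used primal fitting to analyze a 9-approximation algorithm for this problem. They also applied primal fitting to facility location with $k$ types of facilities, each with its own metric, at the price of a factor $\ell$, the number of types accessible to a client. For disk cover with several types, the two arguments together give the ratio $9\ell$.

We determine how far this ratio can be improved in general metrics, assuming the Unique Games Conjecture. If $k$ is part of the input, $9\ell$ is optimal for every fixed $\ell\ge2$. For every fixed $k\ge2$ we give a $9k/2$-approximation algorithm and a matching lower bound. In particular, 9 is the exact threshold for two metrics. Assuming only P ≠ NP, we show that 9 is also the exact threshold for a single general metric with monotone submodular penalties. The matching lower bounds hold in the maximum norm, in a constant dimension that depends on the accuracy. They do not apply to the Euclidean plane.

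## 1 Introduction

Our starting point is a pair of primal fitting analyses by Freund and Rawitz [12]. The first concerns Chuzhoy's algorithm for disk cover, where a disk of radius $r$ at base station $b$ costs $W(b)r^2$. The algorithm selects disjoint, fully paid disks and triples their radii, which gives the ratio 9. Only the triangle inequality is needed, and for costs $W(b)r^\alpha$ the ratio is $3^\alpha$ (see also Charikar and Panigrahy [8]). The second analysis concerns facility location with $k$ types of facilities, where each type has its own metric and each city has access to at most $\ell$ types. Here the ratio is $3\ell$. The factor 3 comes from relaxing the primal complementary slackness conditions, and the factor $\ell$ from relaxing the dual ones.

Later work suggests that such losses are artifacts of the method. With equal parameters $W(b)$, disk cover has a polynomial time approximation scheme in Euclidean space of fixed dimension [6], and a quasi-polynomial one in every metric [3]. For facility location with $\ell\ge2$, the algorithm of Candogan and Feng [7] for clients with $\ell$ origins improves $3\ell$ to $\ell$. One might therefore expect the factor 9 to disappear from disk cover with several types as well.

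**Our contribution.** We show that the entire factor survives. We study *$(k,\ell)$-disk cover*, which has the costs of the first problem and the types of the second. This combination is not considered in [12]. It is a union covering problem in the sense of Cygan et al. [9]. For $\alpha=2$, the arguments of [12] give the ratio $9\ell$. The lower bounds inherited from hypergraph vertex cover under the Unique Games Conjecture (UGC) are $\ell$ for unbounded $k$ [16], and $k/2$ for $\ell=k$ [15].

Let $\gamma(k,\ell)$ be the integrality gap of vertex cover in hypergraphs with $k$ vertex classes, where each edge has at most $\ell$ vertices, all from different classes. For all fixed $k\ge\ell\ge2$ and every fixed integer $\alpha\ge1$, we give an algorithm for $(k,\ell)$-disk cover with ratio
$$3^\alpha\,\gamma(k,\ell).$$
In general metrics this number is exactly the integrality gap of the set cover relaxation, and under UGC every smaller constant ratio is NP-hard to achieve. For $\alpha=2$ it equals $9k/2$ when $\ell=k$, and it tends to $9\ell$ as $k$ grows. The same threshold holds for the prize collecting version. When $k$ is part of the input, the threshold $3^\alpha\ell$ also holds for the partial version. A proof of UGC has recently been posted [23]. We keep the assumption explicit to show where it is used.

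We also consider a single metric with a monotone submodular penalty on the uncovered points. Liu, Li and Dai [19] obtained the ratio $3^\alpha+1$ for this problem in Euclidean space. We obtain $3^\alpha$ in every metric. We then prove, without UGC, that every smaller constant ratio is NP-hard in general metrics. This holds even if the points are partitioned into groups and each group that is not completely covered incurs a penalty.

Our algorithm combines the sequential dual ascent of Bar-Yehuda and Even [5] with threshold rounding in the style of Lovász (see [1]). Mizutani [22] obtained a related $k/2$-approximation for monotone submodular cost allocation. The cost of covering a set by disks is not submodular, but we show that a single dual solution pays for a whole chain of sets. Our lower bounds use the pattern of distances 1 and 3 familiar from Guha and Khuller [14]. The passage from an integrality gap to hardness follows Kumar et al. [17], whose approach Elbassioni, Gajjala and Ray [11] recently applied to geometric stabbing. We give a short direct proof of the version we need.

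**Paper organization.** Section 2 defines the problem and the number $\gamma(k,\ell)$. Section 3 contains the algorithms, and Section 4 the gap example and the hardness proof. Section 5 treats submodular penalties.

## 2 Preliminaries

Throughout, $\alpha\ge1$ is a fixed integer and $[q]=\{1,\dots,q\}$.

### 2.1 Multiple Metric Disk Cover

An instance consists of a set $P$ of $n$ points and disjoint nonempty sets $B_1,\dots,B_k$ of base stations. Station $b$ has a power parameter $W(b)\ge0$. For each type $j$ we are given the set $P_j\subseteq P$ of points to which it is accessible, and a metric on $B_j\cup P_j$. Several points may share a location. Each point belongs to at least one and at most $\ell$ of the sets $P_j$.

The disk $d$ with center $b\in B_j$ and radius $r$ covers the points of $P_j$ within distance $r$ of $b$, and costs $w(d)=W(b)r^\alpha$. We seek a cheapest family of disks covering $P$, and denote its cost by $\mathrm{opt}$. It suffices to consider radii that are distances from the center to a point. Let $D_j$ be the set of such disks of type $j$, and let $D=\bigcup_jD_j$.

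In the *partial* version only a given number of points must be covered. In the *prize collecting* version a point $p$ may be left uncovered for a penalty $w(p)$. As in [12], we represent this option by a *penalty disk* of cost $w(p)$ that covers only $p$. It is added to $D_j$ for one type $j$ accessible to $p$.

We denote by $\mathrm{lp}$ the optimum of the relaxation
$$\min\Big\{\sum_{d\in D}w(d)x_d\ :\ \sum_{d\ni p}x_d\ge1\ \ \forall p\in P,\quad x\ge0\Big\}.$$
We regard a vector $y\in\mathbb R_{\ge0}^P$ as payments made by the points, and write $y(Z)=\sum_{p\in Z}y_p$. The vector is *feasible* for a family of disks if $y(d)\le w(d)$ for each of them. A disk is *tight* if $y(d)=w(d)$. If $y$ is feasible for $D$, then $y(P)\le\mathrm{lp}\le\mathrm{opt}$.

### 2.2 Vertex Cover in Colored Hypergraphs

A *$(k,\ell)$-hypergraph* has its vertices partitioned into $k$ classes. Each edge has at most $\ell$ vertices, no two in the same class. Given non-negative vertex weights, let $\tau(H)$ and $\tau^*(H)$ be the minimum weights of an integral and a fractional vertex cover. We define $\gamma(k,\ell)$ as the supremum of $\tau(H)/\tau^*(H)$ over all such $H$ with $\tau^*(H)>0$. Note that $\tau^*(H)=0$ implies $\tau(H)=0$.

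The supremum is the same for $\ell$-uniform hypergraphs with unit weights. Indeed, short edges can be padded with very heavy vertices, and by continuity and scaling the weights may be taken to be positive integers. Then replace each vertex of weight $c$ by $c$ copies, and each edge by all choices of copies. Padding and copying preserve $\tau$ and do not increase $\tau^*$.

Lovász proved that $\gamma(k,k)\le k/2$ for $k\ge2$, and Aharoni, Holzman and Krivelevich [1] showed that equality holds. The complete $\ell$-uniform hypergraph on $k$ vertices has $\tau=k-\ell+1$ and $\tau^*=k/\ell$, while rounding at $1/\ell$ always gives $\tau\le\ell\tau^*$. Thus
$$\gamma(k,k)=\frac k2,\qquad \frac{\ell(k-\ell+1)}k\le\gamma(k,\ell)\le\ell.\tag{1}$$

## 3 Primal Fitting with Several Metrics

In this section we prove the upper bounds. We first handle one type, and then divide the points among the types.

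### 3.1 Paying for a Chain of Sets

The first lemma is the cleanup step of [8, 12].

**Lemma 1.** *Let $y\ge0$, and let $X\subseteq D_j$ be a family of tight disks whose union is $Z$. One can compute in polynomial time a cover of $Z$ of cost at most $3^\alpha y(Z)$.*

*Proof.* Scan $X$ by non-increasing radius, with the penalty disks last. Select a disk if it shares no point with the disks already selected. The selected disks are disjoint and tight, so they cost at most $y(Z)$. Triple the radius of each selected ordinary disk.

An unselected ordinary disk of radius $r$ meets a selected disk of radius $r^*\ge r$. Its points therefore lie within distance $r^*+2r\le3r^*$ of the center of that disk. The point of an unselected penalty disk is already covered. ∎

Now let the points pay one at a time, each paying as much as feasibility allows. Payments are never revised, so the points that have already paid can finance their own cover without help from the others.

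**Lemma 2.** *Given an ordering $p_1,p_2,\dots$ of $P_j$, one can compute in polynomial time a vector $y$ feasible for $D_j$ and, for every $0\le i\le|P_j|$, a cover $S_i$ of $\{p_1,\dots,p_i\}$ such that*
$$w(S_i)\le3^\alpha\,y(\{p_1,\dots,p_i\}).$$

*Proof.* Start with $y=0$ and $S_0=\emptyset$. In step $i$, raise $y_{p_i}$ by $\min\{w(d)-y(d):p_i\in d\in D_j\}$. After this step $y$ is feasible, its support is contained in $\{p_1,\dots,p_i\}$, and each of these points lies in a tight disk. Obtain $S_i$ by applying Lemma 1 to the currently tight disks. Later steps do not change $y_{p_1},\dots,y_{p_i}$. ∎

### 3.2 A Fixed Number of Metrics

In Algorithm MDC, each type ranks the points by the amount of fractional coverage it gives them, and then covers a prefix of its ranking.

> **Algorithm 1: MDC**
>
> 1. Compute an optimal solution $x$ of the relaxation.
> 2. For every $j$, sort $P_j$ by non-increasing $x_j(p)=\sum_{d\in D_j:\,p\in d}x_d$.
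> 3. For every $j$, apply Lemma 2 to obtain $y^j$ and covers $S_{j,i}$.
> 4. Try all tuples $(i_1,\dots,i_k)$, and return the cheapest union $S_{1,i_1}\cup\dots\cup S_{k,i_k}$ that covers $P$.

**Theorem 3.** *Fix $k\ge\ell\ge2$. For $(k,\ell)$-disk cover and its prize collecting version, Algorithm MDC returns in polynomial time a solution of cost at most $3^\alpha\gamma(k,\ell)\cdot\mathrm{lp}$.*

*Proof.* Line 4 examines at most $(n+1)^k$ tuples, so the running time is polynomial.

For the analysis define a $(k,\ell)$-hypergraph $H$. Class $j$ consists of the pairs $(j,p)$ with $p\in P_j$, in the order of Line 2. Vertex $(j,p)$ has weight $y^j_p$ and *value* $x_j(p)$. The edges are all sets of at most $\ell$ vertices from different classes whose values sum to at least 1. The values form a fractional cover, so
$$\tau^*(H)\le\sum_j\sum_{p\in P_j}y^j_p\,x_j(p)=\sum_j\sum_{d\in D_j}x_d\,y^j(d)\le\mathrm{lp}.$$
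Hence $H$ has a vertex cover $C$ of weight at most $\gamma(k,\ell)\cdot\mathrm{lp}$.

Let $i_j$ be the length of the longest prefix of class $j$ contained in $C$. We claim that these prefixes already form a vertex cover. Suppose that an edge avoids them. In each class $j$ that it meets, replace its vertex by vertex number $i_j+1$ of that class. Values do not decrease, so the result is an edge. This edge avoids $C$, a contradiction.

For every point $p$, the set $\{(j,p):p\in P_j\}$ is an edge. Thus $\bigcup_jS_{j,i_j}$ covers $P$. By Lemma 2, its cost is at most $3^\alpha$ times the weight of $C$. ∎

### 3.3 Many Metrics and Partial Disk Cover

The next bound combines the two analyses of [12]. For the partial version we add the guessing argument of Gandhi, Khuller and Srinivasan [13], which Li, Ran and Zhang [18] used for disks of one type. We include the proof because Section 4 matches the bound.

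**Theorem 4.** *Even if $k$ is part of the input, $(k,\ell)$-disk cover and its prize collecting and partial versions have polynomial time $3^\alpha\ell$-approximation algorithms.*

*Proof.* For the first two versions, raise the payments, keeping them feasible for $D$, until every point lies in a tight disk. Apply Lemma 1 to each type. The cost is at most $3^\alpha\sum_jy(P_j)\le3^\alpha\ell\,y(P)\le3^\alpha\ell\cdot\mathrm{opt}$.

For the partial version, guess the most expensive disk $d_0$ of an optimal solution. Let $P'$ be the set of points outside $d_0$, and let $s$ be the number of them that must still be covered. If $s\le0$, return $d_0$. Otherwise let $D'=\{d\in D:w(d)\le w(d_0)\}$, and start with $y=0$ and $X=\emptyset$.

Raise $y$ uniformly on the points of $P'$ not covered by $X$, until a disk $d\in D'$ containing such a point is tight. If $X\cup\{d\}$ covers at least $s$ points of $P'$, stop. Otherwise add $d$ to $X$ and continue. The process stops because $D'$ can cover $s$ points of $P'$.

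At the end, $X$ covers fewer than $s$ points of $P'$, and all other points of $P'$ have the maximum payment. Hence $y(\bigcup X)$ is at most the sum of the $s$ smallest payments in $P'$. Since $y$ is feasible for $D'$, this sum is at most $\mathrm{opt}-w(d_0)$. Return $d_0$, the last disk $d$, and the result of applying Lemma 1 to each type in $X$. The cost is at most
$$2w(d_0)+3^\alpha\ell\,(\mathrm{opt}-w(d_0))\le3^\alpha\ell\cdot\mathrm{opt}.\qquad∎$$

## 4 Lower Bounds

From now on $t=3^\alpha$. In all our constructions the power parameters equal 1, and distances are measured in the maximum norm.

### 4.1 An Integrality Gap Example

Our building block is a configuration in which one cheap disk covers almost everything, while covering everything costs $t$ times as much.

Let $m>t$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. A *site* has a station $b_a=-2e_a$ for every $a\in[m]$. It also has a *location* $p_A$ for every $t$-element set $A\subseteq[m]$, with coordinates $+1$ on $A$ and $-1$ elsewhere. The distance between $b_a$ and $p_A$ is 3 if $a\in A$, and 1 otherwise. Consequently:

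- **(S1)** The unit disk at $b_a$ costs 1, and covers $p_A$ exactly when $a\notin A$. A disk of radius 3 costs $t$ and covers all locations.
- **(S2)** Every family of disks of the site that covers all locations costs at least $t$.

For (S2), suppose that all radii are less than 3, and discard the disks of radius less than 1, which cover nothing. If at most $t$ stations remain in use, some set $A$ contains all their indices, and $p_A$ is uncovered.

Sites of the same type are translated along the first axis so that stations and locations of different sites are at distance greater than $t$ times the total number of sites. A disk reaching another site then costs more than covering every site separately. We may therefore assume that each station is unused, has radius 1, or has radius 3.

**Theorem 5.** *For $k\ge\ell\ge2$, the supremum of $\mathrm{opt}/\mathrm{lp}$ over instances of $(k,\ell)$-disk cover in general metrics is $3^\alpha\gamma(k,\ell)$.*

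*Proof.* The upper bound is Theorem 3. Write $\gamma=\gamma(k,\ell)$ and fix $\varepsilon\in(0,1)$. We first choose a $(k,\ell)$-hypergraph $H$ with unit weights and at least one edge, and a rational fractional cover $\xi$ of total value $|\xi|$, such that
$$\tau(H)\ge(\gamma-\varepsilon)|\xi|\qquad\text{and}\qquad\xi_u<1\ \text{ for every vertex }u.$$
If $\gamma=1$, take one edge with two vertices of value $1/2$. Otherwise take a hypergraph with $\tau/\tau^*>\max\{1,\gamma-\varepsilon\}$ and an optimal rational fractional cover. Delete the $c$ vertices of value 1, together with their edges. The remaining cover number is at least $\tau-c>\tau^*-c$. Hence some edge remains, and the ratio does not decrease.

Choose $m$ so large that $\frac m{m-t}\le1+\varepsilon$ and $\frac m{m-t}\xi_u\le1$ for every $u$. The instance $I_0$ has a site for each vertex $u$, whose type is the class of $u$. It has a point for each edge $e$ and each choice of $t$-element sets $(A_u)_{u\in e}$. This point has access exactly to the types that occur in $e$. In the metric of the type of $u\in e$, it lies at location $p_{A_u}$ of site $u$.

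In any solution, the sites whose locations are all covered form a vertex cover of $H$. Otherwise, choosing an uncovered location in each site of a missed edge gives an uncovered point. By (S2),
$$\mathrm{opt}(I_0)\ge t\,\tau(H)\ge t(\gamma-\varepsilon)|\xi|.\tag{2}$$
On the other hand, give each unit disk of site $u$ the value $\xi_u/(m-t)$. By (S1), every location of that site receives coverage $\xi_u$. This is a feasible fractional solution of cost $\frac m{m-t}|\xi|\le(1+\varepsilon)|\xi|$. Let $\varepsilon$ tend to 0. ∎

### 4.2 Hardness of Approximation

We take many copies of the sites of $I_0$ and let the points connect different copies. In the yes case, the copies jointly realize the fractional solution. In the no case, almost every copy must contain an integral solution of $I_0$.

The connections are supplied by the following lemma, in the spirit of Bansal and Khot [4]. We prove it after the theorem.

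**Lemma 6.** *Assume UGC, and fix $q\ge2$ and $\delta\in(0,1)$. Given a finite set $V$ and a relation $E_\sigma\subseteq V\times V$ for each permutation $\sigma$ of $[q]$, it is NP-hard to distinguish between the following cases.*

- *Yes: There is a partial map $\chi:V\to[q]$ that is undefined on at most $\delta|V|$ elements and takes each value at most $|V|/q$ times. Moreover, $\chi(v')=\sigma(\chi(v))$ whenever $(v,v')\in E_\sigma$ and both values are defined.*
- *No: For every $\sigma$, every set of at least $\delta|V|$ elements contains $v,v'$, possibly equal, with $(v,v')\in E_\sigma$.*

**Theorem 7.** *Assume UGC. For fixed $k\ge\ell\ge2$, it is NP-hard to approximate $(k,\ell)$-disk cover within any constant $\rho<3^\alpha\gamma(k,\ell)$. This holds even if all power parameters equal 1 and each metric is induced by the maximum norm on $\mathbb R^m$, where $m$ depends only on $\alpha,k,\ell,\rho$.*

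*Proof.* Take $H$, $\xi$, $m$ and $I_0$ from the proof of Theorem 5, with $\varepsilon$ so small that $t(\gamma-\varepsilon)>\rho(1+\varepsilon)$. Let $h$ be the number of vertices of $H$. Choose $q\ge2$ such that all the numbers $q\xi_u/(m-t)$ are integers.

For each vertex $u$, fix a map $\varphi_u$ that assigns to each $c\in[q]$ either nothing or one unit disk of site $u$, using each unit disk exactly $q\xi_u/(m-t)$ times. This is possible because $\frac m{m-t}\xi_u\le1$. Every location of site $u$ is covered by $\varphi_u(c)$ for exactly $q\xi_u$ values of $c$.

Let $p$ be a point of $I_0$ arising from edge $e$, and designate one vertex $u_p\in e$. The sets $\{c:\varphi_u(c)\text{ covers }p\}$, for $u\in e$, have total size at least $q$. We can therefore permute all but the designated one so that together they cover $[q]$. That is, there are permutations $\sigma_{p,u}$, with $\sigma_{p,u_p}$ the identity, such that
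$$\text{for every }c\in[q]\text{ there is }u\in e\text{ for which }\varphi_u(\sigma_{p,u}(c))\text{ covers }p.\tag{3}$$

*Construction.* Take an instance of Lemma 6, with $\delta$ to be fixed below. Create a site $(u,v)$ for every vertex $u$ of $H$ and every $v\in V$, whose type is the class of $u$. For every point $p$ of $I_0$, with edge $e$, create a copy of $p$ for each tuple $(v_u)_{u\in e}$ satisfying
$$(v_{u_p},v_u)\in E_{\sigma_{p,u}}\qquad\text{for all }u\in e\setminus\{u_p\}.$$
The copy has access to the same types as $p$. In site $(u,v_u)$ it occupies the location that $p$ occupies in site $u$. Since $I_0$, $q$ and $\ell$ are fixed, the construction takes polynomial time.

*Yes case.* If $\chi(v)$ is defined, use $\varphi_u(\chi(v))$ in each site $(u,v)$. Otherwise use a disk of radius 3 in each of these sites.

Consider a copy of $p$. If some $\chi(v_u)$ is undefined, the copy is covered. Otherwise $\chi(v_u)=\sigma_{p,u}(\chi(v_{u_p}))$ for all $u\in e$, and the copy is covered by (3). The total cost is at most
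$$\frac{|V|}q\sum_u\frac{mq\,\xi_u}{m-t}+\delta|V|\,th\ \le\ |V|\big((1+\varepsilon)|\xi|+\delta th\big).\tag{4}$$

*No case.* Consider an optimal solution. The *profile* of $v\in V$ lists the choices made at the $mh$ stations of the sites $(u,v)$. We regard a profile as a family of disks in $I_0$. There are at most $3^{mh}$ profiles.

Let $U$ be the set of elements with some given profile, and suppose that $|U|\ge q!\,\delta|V|$. For each $\sigma$, consider the elements $v\in U$ that have no partner $v'\in U$ with $(v,v')\in E_\sigma$. These elements contain no pair of $E_\sigma$, so there are fewer than $\delta|V|$ of them. Hence some $v\in U$ has a partner in $U$ for every $\sigma$.

It follows that every point $p$ of $I_0$ has a copy with all $v_u$ in $U$. This copy is covered, so the profile covers $p$. The profile is thus a solution of $I_0$.

The remaining profiles account for at most $3^{mh}q!\,\delta|V|$ elements. By (2), the cost is at least
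$$|V|\big(1-3^{mh}q!\,\delta\big)\,t(\gamma-\varepsilon)|\xi|.\tag{5}$$
All the other constants were fixed before $\delta$. For small enough $\delta$, the ratio of (5) to (4) exceeds $\rho$. ∎

The prize collecting and partial versions contain the basic problem, so the lower bound applies to them too. By (1), under UGC the ratio $3^\alpha k/2$ of Theorem 3 is optimal for $\ell=k$, and Theorem 4 is optimal for every fixed $\ell\ge2$.

It remains to prove Lemma 6. We use two published results.

A unique game is a bipartite graph with sides $X,Y$ and a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\lambda$ satisfies $e=(x,y)$ if $\lambda(x)=\pi_e(\lambda(y))$. Khot and Regev [16] showed that UGC implies the following. For every $\zeta>0$ there is an $R$ such that, for games that are regular on the side $X$, it is NP-hard to distinguish between these cases:

- Some labeling satisfies all edges incident to a set $X'\subseteq X$ of size at least $(1-\zeta)|X|$.
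- No labeling satisfies more than a $\zeta$ fraction of the edges.

The second result is a special case of a theorem of Dinur, Mossel and Regev [10, Theorem 3.1]. Let $T$ be a symmetric stochastic matrix on a finite set $\Omega$, all of whose eigenvalues except a simple eigenvalue 1 have absolute value less than 1. For every $\mu>0$ there are $\beta>0$ and $K$, independent of $R$, with the following property. If $f,g:\Omega^R\to[0,1]$ have means at least $\mu$ under the uniform measure and $\langle f,T^{\otimes R}g\rangle=0$, then some coordinate $i$ satisfies
$$I_i^{\le K}(f)\ge\beta\qquad\text{and}\qquad I_i^{\le K}(g)\ge\beta.$$
Here $I_i^{\le K}$ is the low-degree influence. We use only that $\sum_iI_i^{\le K}(f)\le K$, that permuting the alphabet $\Omega$ preserves the influences, and that permuting the coordinates permutes them.

*Proof of Lemma 6.* Let $M=\lceil2/\delta\rceil$ and $\Omega=[q]\times[M]$. Call the first component of a symbol its *color*, and call the symbol *blank* if its second component is $M$. Write $\omega\sim\omega'$ if the two symbols have the same color or at least one of them is blank. Permutations of $[q]$ act on symbols through their colors.

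Let $T(\omega,\omega')=1/(2|\Omega|)$ for distinct $\omega\sim\omega'$, and put the remaining mass of each row on the diagonal. This matrix is symmetric, irreducible and has a positive diagonal, so it satisfies the eigenvalue condition. Take $\beta$ and $K$ for $\mu=\delta/2$, and choose $\zeta<\frac\delta2\min\{1,(\beta/K)^2\}$.

Given a unique game, let $V=X\times\Omega^R$. Put $((x,z),(x',z'))$ in $E_\sigma$ if there are edges $e=(x,y)$ and $e'=(x',y)$, possibly equal, such that
$$\sigma(z_{\pi_e(i)})\sim z'_{\pi_{e'}(i)}\qquad\text{for all }i\in[R].$$

In the first case of the game, let $\chi(x,z)$ be the color of $z_{\lambda(x)}$, provided that $x\in X'$ and this symbol is not blank. The map is undefined on at most a $\zeta+1/M\le\delta$ fraction of $V$, and it takes all values equally often. The condition on $E_\sigma$ follows by taking $i=\lambda(y)$.

In the second case, suppose that some $U\subseteq V$ with $|U|\ge\delta|V|$ contains no pair of some $E_\sigma$. Let $U_x=\{z:(x,z)\in U\}$, and let $X_0$ be the set of $x$ for which $U_x$ has density at least $\delta/2$. Then $|X_0|\ge\delta|X|/2$. For $x\in X_0$, let $L(x)=\{i:I_i^{\le K}(\mathbf 1_{U_x})\ge\beta\}$. This list has at most $K/\beta$ elements.

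Consider edges $e=(x,y)$ and $e'=(x',y)$ with $x,x'\in X_0$. Let $f$ and $g$ be the indicators of
$$\{(\sigma(z_{\pi_e(i)}))_{i\in[R]}:z\in U_x\}\qquad\text{and}\qquad\{(z'_{\pi_{e'}(i)})_{i\in[R]}:z'\in U_{x'}\}.$$
Since $U$ contains no pair of $E_\sigma$, we have $\langle f,T^{\otimes R}g\rangle=0$. Hence some $i$ satisfies $\pi_e(i)\in L(x)$ and $\pi_{e'}(i)\in L(x')$.

For each $y$ with a neighbor in $X_0$, fix one such edge $e=(x,y)$ and let $L(y)=\pi_e^{-1}(L(x))$. Label each vertex that has a list by a uniformly random element of its list, and label the others arbitrarily. Every edge incident to $X_0$ is satisfied with probability at least $(\beta/K)^2$. By regularity, the expected fraction of satisfied edges is at least $\frac\delta2(\beta/K)^2>\zeta$, a contradiction. ∎

**Two remarks.** When $k$ is part of the input, the lower bound $3^\alpha\ell$ holds under UGC even if all types share one general metric and differ only in accessibility. Make every site in the proof of Theorem 7 a separate type, accessible to the points placed in it. Let the distance between a station and a point be 1 if the station's unit disk covered the point, and 3 otherwise. Let distinct stations, and distinct points, be at distance 2. This is a metric, and the optimum is unchanged.

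Our site uses the maximum norm to make the triangle inequality tight. We do not determine the threshold when each metric is the Euclidean plane, which is the geometry considered in [12]. The upper bounds apply there, but they may be improvable.

## 5 Prize Collecting Disk Cover with Submodular Penalties

In this section there is a single metric. Leaving a set $Z\subseteq P$ uncovered costs $\Pi(Z)$, where $\Pi$ is a rational-valued monotone submodular function given by a value oracle, and $\Pi(\emptyset)=0$. A special case is that of *group penalties*. Here the points are partitioned into groups, such as the client stations of one subscriber, and the penalty of a group is paid if any of its points is uncovered.

Lemma 2 extends the Lagrangian multiplier preserving guarantee of [12] from individual penalties to this setting.

**Theorem 8.** *For disk cover in any metric with a monotone submodular penalty, one can compute in polynomial time a family $S$ of disks, leaving a set $Z$ uncovered, such that*
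$$w(S)+3^\alpha\,\Pi(Z)\le3^\alpha\,\mathrm{opt}.$$

*Proof.* For $z\in[0,1]^P$ let $\hat\Pi(z)=\int_0^1\Pi(\{p:z_p\ge\theta\})\,d\theta$. This is the Lovász extension. It is convex and piecewise linear, and its values and subgradients are computable in polynomial time [20]. Use the ellipsoid method to minimize $\sum_dw(d)x_d+\hat\Pi(z)$ subject to $\sum_{d\ni p}x_d+z_p\ge1$ for all $p$, with all variables in $[0,1]$. The minimum is at most $\mathrm{opt}$.

Apply Lemma 2 to the points sorted by non-decreasing $z_p$. Choose $\theta$ uniformly in $(0,1)$, and take the cover of the prefix $\{p:z_p<\theta\}$. By monotonicity, the expected penalty is at most $\hat\Pi(z)$. The expected cost of the disks is at most
$$3^\alpha\sum_py_p(1-z_p)\le3^\alpha\sum_dx_d\,y(d)\le3^\alpha\sum_dw(d)x_d.$$
Thus the best of the $n+1$ prefixes satisfies the claim. ∎

The matching lower bound follows the pattern of the set cover reduction of Lund and Yannakakis [21]. It starts from label cover, for which the following is known [2, 24]. For every $\zeta>0$ there are constants $m,R$ for which the next problem is NP-hard. The input is a biregular bipartite graph with sides $X,Y$ and a map $\pi_e:[m]\to[R]$ on each edge. A labeling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. One must distinguish instances in which all edges can be satisfied from those in which at most a $\zeta$ fraction can. By duplicating labels we may assume $m>t$.

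**Theorem 9.** *Disk cover with one metric and group penalties is NP-hard to approximate within any constant $\rho<3^\alpha$. This holds even if all power parameters equal 1 and the metric is induced by the maximum norm on $\mathbb R^m$, where $m$ depends only on $\alpha$ and $\rho$.*

*Proof.* Choose a rational $\delta\in(0,1)$ with $(1-\delta)t>\rho(1+\delta)$, and set
$$M=\frac{4t}\delta,\qquad Q=\Big\lceil\frac M\delta\Big\rceil,\qquad\zeta=\frac\delta{2t^2Q^t}.$$

*Construction.* Create a site for each $u\in X$. Create a group $(v,f)$ for each $v\in Y$ and each function $f:[R]\to[Q]$. All groups have the same penalty, and these penalties sum to $M|X|$.

For every edge $e=(u,v)$, every $f$, and every $t$-element set $A\subseteq[m]$ such that $f$ equals 1 on $\pi_e(A)$, place a point of group $(v,f)$ at location $p_A$ of site $u$. Groups that receive no point never incur a penalty.

*Yes case.* Let $\lambda$ satisfy all edges, and use the unit disk at $b_{\lambda(u)}$ in each site $u$. Suppose that a point of group $(v,f)$, created for edge $e=(u,v)$ and set $A$, is uncovered. Then $\lambda(u)\in A$ by (S1), and hence $f(\lambda(v))=1$. So at most a $1/Q$ fraction of the groups incur a penalty. The total cost is at most $(1+M/Q)|X|\le(1+\delta)|X|$.

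*No case.* Suppose that some solution costs less than $(1-\delta)t|X|$. Call $u$ *cheap* if the disks of its site cost less than $t$, and call the edges at such a vertex cheap. More than a $\delta$ fraction of $X$ is cheap, and hence so is more than a $\delta$ fraction of the edges.

By (S2), each cheap $u$ has an uncovered location $p_{A_u}$. For a cheap edge $e=(u,v)$ let $L_e=\pi_e(A_u)$, so that $1\le|L_e|\le t$. Group $(v,f)$ incurs its penalty whenever $f$ equals 1 on $L_e$.

Call $v\in Y$ *scattered* if it has $Q^t$ cheap edges whose sets $L_e$ are pairwise disjoint. A uniformly random $f$ equals 1 on at least one of these sets with probability at least $1-(1-Q^{-t})^{Q^t}>1/2$. Thus more than half of the groups of a scattered vertex incur a penalty.

If $v$ is not scattered, let $L_v$ be the union of a maximal disjoint family among the sets $L_e$ of its cheap edges. Then $|L_v|<tQ^t$, and $L_v$ meets each of these sets. Label every cheap $u$ at random from $A_u$, and every non-scattered $v$ with $L_v\ne\emptyset$ at random from $L_v$. Each cheap edge at a non-scattered vertex is satisfied with probability at least $1/(t^2Q^t)$. Such edges therefore form at most a $\zeta t^2Q^t=\delta/2$ fraction of all edges.

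Consequently, more than a $\delta/2$ fraction of the edges end at scattered vertices. By regularity, more than a $\delta/2$ fraction of $Y$ is scattered. The penalties alone then exceed $\frac\delta4M|X|=t|X|$, a contradiction. Hence the optimum is at least $(1-\delta)t|X|$, which is more than $\rho$ times the bound in the yes case. ∎
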